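# Testing and Selecting Network Models in Cut Distance with Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing between models of a network is difficult because one observes a single graph whose nodes carry no labels. For graphon models, existing guarantees in cut distance go through estimating the graphon. Their error is of order $1/\sqrt{\log n}$ as soon as the models have as many blocks as the graph has nodes. In this paper, we show that the cut distance between two models equals, up to a polynomially small remainder, the Wasserstein distance between the laws of the graphs they generate. We obtain guarantees in three settings: (i) robust testing, where the truth only lies in a ball around one of two models, (ii) exact testing, (iii) selection among many models. For models with polynomially many blocks, we determine the separation needed in the first two settings up to logarithmic factors. It is $n^{-1/4}$ for robust testing and $n^{-1/2}$ for exact testing, so robustness has a polynomial price. For unrestricted graphons, we prove that a separation of order $n^{-1/6}$ suffices.

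## 1 Introduction

A basic fact of statistical learning theory is that choosing between known distributions is much easier than estimating an unknown one. With $n$ independent observations, two total variation balls can be told apart once the margin between them is of order $n^{-1/2}$, however complex their centers are. Such robust tests are the building blocks of hypothesis selection and of general estimation theory [4, 9, 11]. Network data do not fit this framework. Consider an analyst who has fitted two detailed models of a contact network and receives one anonymized sample of it. The edges are dependent, the correspondence between the nodes and either model is unknown, and neither model is exactly right. How large must the sample be to tell which model is close to the truth?

The standard models of dense networks are graphons, and the standard metric between them is the cut distance [5, 14]. The known answer to our question is to estimate the true graphon first. The sampling lemma of Borgs et al. [5] does this with error $O(1/\sqrt{\log n})$. Klopp and Verzelen [12] showed that no estimator does better, even for models with $n$ blocks. This route therefore requires exponentially many nodes. To our knowledge, it was open what the right rate is when the two models are given.

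We answer this question, up to logarithmic factors, for models with polynomially many blocks. If the models have $q$ blocks, then:

(i) two cut balls around them can be tested when their margin is of order $(\log q/n)^{1/4}$, and the exponent $1/4$ is optimal;

(ii) the two models themselves can be tested at distance $\sqrt{\log q/n}$, up to powers of $\log n$, and the exponent $1/2$ is optimal;

(iii) among many candidates, one can select a model within three times the best distance to an arbitrary truth, with a remainder of the same order as in (i).

The bound in (ii) also holds, without the factor $\log q$, for all positive semidefinite graphons. For unrestricted graphons we prove (i) and (iii) with rate $n^{-1/6}$, which we do not claim is optimal.

Section 2 presents graphons and the transport distance that we use. Section 3 proves the upper and lower bounds for two models, and Section 4 treats many models. Section 5 compares the results with earlier work, and Section 6 concludes.

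## 2 Definitions and notations

In this section, we recall the cut distance and introduce its counterpart for random graphs. Throughout, $n\ge3$, $q\ge2$, and $C,c$ denote positive absolute constants that may change from line to line.

### 2.1 Graphons and the cut distance

A *graphon* is a symmetric measurable function $U:X\times X\to[0,1]$ on a standard probability space $(X,\mu)$. It generates a graph $G$ on $\{1,\dots,n\}$ as follows. One draws latent points $x_1,\dots,x_n$ independently from $\mu$, and joins each pair $i<j$ independently with probability $U(x_i,x_j)$. Only $G$ is observed. We write $p_U$ for its law and $\mathbb E_U$ for the corresponding expectation. We say that $U$ *has $q$ blocks* if $X$ has at most $q$ points. In particular, every graph with $q$ nodes is such a model.

**Definition 1.** For bounded kernels $U$ on $(X,\mu)$ and $W$ on $(Y,\nu)$, and a finite measure $\pi$ on $X\times Y$, let
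$$\|U-W\|_\pi=\sup_{f,g:X\times Y\to[0,1]}\Big|\iint f(x,y)g(x',y')\big(U(x,x')-W(y,y')\big)\,d\pi\,d\pi\Big|.$$
The *cut distance* $\delta_\square(U,W)$ is the infimum of $\|U-W\|_\pi$ over the couplings $\pi$ of $\mu$ and $\nu$.

This is a pseudometric. By the weak regularity lemma [10, 14], for $0<\varepsilon\le1$ every graphon is within cut distance $\varepsilon$ of one with $2^{C/\varepsilon^2}$ blocks.

### 2.2 Network models and optimal transport

We equip $\mathbb R^n$ with the inner product $\langle f,g\rangle=\frac1n\sum_if_ig_i$. A graph $G$ is represented by the operator $(Ag)_i=\frac1n\sum_jG_{ij}g_j$. Two graphs with operators $A,A'$ are at distance
$$d_\square(G,G')=\max_{f,g\in[0,1]^n}|\langle f,(A-A')g\rangle|.$$

**Definition 2.** The Wasserstein distance $\mathcal W_n(U,W)$ is the minimum of $\mathbb E\,d_\square(G,G')$ over all couplings of $G\sim p_U$ and $G'\sim p_W$.

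One inequality between the two distances is classical. Draw the pairs $(x_i,y_i)$ independently from a coupling $\pi$. The weighted graphs $(U(x_i,x_j))$ and $(W(y_i,y_j))$ then have expected distance at most $\|U-W\|_\pi+Cn^{-1/4}$, and drawing the edges adds at most $Cn^{-1/2}$ (see [2, 5] and [14, Lemmas 10.6 and 10.11]). Hence, for all graphons,
$$\mathcal W_n(U,W)\le\delta_\square(U,W)+Cn^{-1/4}.\tag{1}$$

When $X$ is finite, we discard its null points and use the feature map $\phi(x)=U(x,\cdot)\in L^2(\mu)$. It satisfies $\|\phi(x)\|\le1$. The operator of the graphon and the sampling operator are
$$(Ta)(x)=\langle\phi(x),a\rangle,\qquad \Phi a=\big((Ta)(x_i)\big)_{i\le n}\in\mathbb R^n.$$
Thus $\Phi^*g=\frac1n\sum_ig_i\phi(x_i)$ and $\int\phi\otimes\phi\,d\mu=T^2$. Since $\operatorname{tr}T^2\le1$, at most $\tau^{-2}$ eigenvalues of $T$ exceed $\tau$ in absolute value. The corresponding objects for $W$ are $\phi',T',\Phi'$. Operators are measured in operator norm.

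## 3 Testing bounds with Wasserstein distance

In this section, we prove a converse of (1) and derive a robust test from it. We then show that its rate is optimal, and that a faster rate holds for exact models.

### 3.1 A bound relating the cut and Wasserstein distances

We start with two lemmas. The first says that a sampled graph is spectrally close to its graphon. Its proof is in the Supplementary material.

**Lemma 1.** *Let $X$ be finite, $t\ge0$, and $\gamma=C_0\log n\sqrt{(t+\log n)/n}$, where $C_0\ge5$ is a large absolute constant. With probability at least $1-e^{-t}/n$, there is a linear map $V:L^2(\mu)\to\mathbb R^n$ with $\|V\|\le1$ such that*
$$\|\Phi-VT\|\le\gamma,\qquad\|V^*\Phi-T\|\le\gamma,\qquad\|A-VTV^*\|\le\gamma.$$

The second is a standard entropy estimate [7]. It says that revealing few bits hardly changes the law of a typical latent point.

**Lemma 2.** *Let $\hat\mu$ be the empirical measure of $n$ independent draws from $\mu$. Let $\Omega$ be an event, let $Z$ be a random variable with at most $e^h$ values, and put $\mu_Z=\mathbb E[\hat\mu\mid\Omega,Z]$. Then*
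$$\mathbb E\big[\mathrm{KL}(\mu_Z\|\mu)\mid\Omega\big]\le\frac{h+\log(1/\mathbb P(\Omega))}{n}.$$

*Proof.* Given $E=\Omega\cap\{Z=z\}$, the law of the sample has density at most $1/\mathbb P(E)$ with respect to $\mu^{\otimes n}$. Relative entropy is convex, and it is superadditive when the reference measure is a product. Hence $n\,\mathrm{KL}(\mu_z\|\mu)\le\log(1/\mathbb P(E))$. Averaging over $z$ gives the claim. $\square$

We can now turn a coupling of random graphs into a coupling of latent spaces. We do so by conditioning on a few random pairs of latent points, a device known as pinning [15, 17].

**Theorem 1.** *There is an absolute constant $C_1$ such that*
$$|\delta_\square(U,W)-\mathcal W_n(U,W)|\le e_n,$$
*where $e_n=C_1(\log q/n)^{1/4}$ if $U$ and $W$ have $q$ blocks, and $e_n=C_1n^{-1/6}$ for arbitrary graphons.*

*Proof.* By (1), only the upper bound on $\delta_\square$ remains. Suppose first that the models have $q$ blocks. We may assume $\log q\le n$.

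Take an optimal coupling $(G,G')$, and attach to each graph its latent points, drawn from their conditional law. Let $\hat\pi$ be the empirical measure of the pairs $(x_i,y_i)$. Let $Z$ consist of $m$ independent draws from $\hat\pi$, and put $\bar\pi=\mathbb E[\hat\pi\mid Z]$.

Let $\eta$ be the sum of the total variation distances from the marginals of $\bar\pi$ to $\mu$ and $\nu$. As $Z$ has at most $q^{2m}$ values, Lemma 2 and Pinsker's inequality give
$$\mathbb E\eta\le2\sqrt{m\log q/n}.$$
Gluing a maximal coupling to each marginal yields a coupling $\pi$ of $\mu$ and $\nu$, determined by $Z$, with $\mathrm{TV}(\pi,\bar\pi)\le\eta$.

Let $\mathcal L$ be the class of functions $\ell(x,y)=\langle\phi(x),a\rangle-\langle\phi'(y),b\rangle$ with $\|a\|,\|b\|\le1$. For a signed measure $\sigma$, put $|\sigma|_{\mathcal L}=\sup_{\ell\in\mathcal L}|\int\ell_+\,d\sigma|$. Let $\pi_Z$ be the empirical measure of $Z$. The class $\mathcal L$ consists of linear functionals of bounded norm applied to bounded Hilbert features. Symmetrization and contraction [6, Chapter 11] therefore give $\mathbb E|\hat\pi-\pi_Z|_{\mathcal L}\le C/\sqrt m$. By Jensen's inequality the same holds for $\bar\pi-\pi_Z$, so
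$$\mathbb E|\hat\pi-\bar\pi|_{\mathcal L}\le C/\sqrt m.$$

Choose $f,g$ and a sign $s$, determined by $Z$, that attain $\|U-W\|_\pi$. Put $\hat g_i=g(x_i,y_i)$. Replacing $\pi$ by $\bar\pi$ in the second variable gives
$$\|U-W\|_\pi\le\mathbb E[I\mid Z]+2\eta,\qquad I=s\int f(x,y)\big(\Phi^*\hat g(x)-\Phi'^*\hat g(y)\big)\,d\pi.$$
We always have $I\le1$. With probability at least $1-2/n$, Lemma 1 with $t=0$ provides maps $V,V'$ for both graphs. On this event, let $\ell\in\mathcal L$ correspond to $a=sV^*\hat g$ and $b=sV'^*\hat g$. Then
$$\begin{aligned}
I&\le\textstyle\int\ell_+\,d\pi+2\gamma\\
&\le\textstyle\int\ell_+\,d\hat\pi+|\hat\pi-\bar\pi|_{\mathcal L}+2\eta+2\gamma\\
&\le d_\square(G,G')+|\hat\pi-\bar\pi|_{\mathcal L}+2\eta+6\gamma.
\end{aligned}$$
The first line uses $\|\Phi^*-TV^*\|\le\gamma$, its analogue for $W$, and the marginals of $\pi$. The second uses $0\le\ell_+\le2$. For the third, $\|\Phi V^*-A\|\le2\gamma$ and its analogue show that $(\ell(x_i,y_i))_i$ is within $4\gamma$ of $s(A-A')\hat g$. Taking expectations,
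$$\delta_\square(U,W)\le\mathcal W_n(U,W)+C\Big(\gamma+\frac1{\sqrt m}+\sqrt{\frac{m\log q}{n}}\Big).$$
The choice $m=\lceil\sqrt{n/\log q}\,\rceil$ proves the claim for block models.

For arbitrary graphons, approximate each within $\varepsilon$ by weak regularity. By (1), the triangle inequality and the case just proved,
$$\delta_\square(U,W)\le\mathcal W_n(U,W)+4\varepsilon+C(n\varepsilon^2)^{-1/4}.$$
It remains to take $\varepsilon=n^{-1/6}$. $\square$

*Remark 1.* The last step gives a remainder $O((\log n/n)^{1/4})$ whenever polynomially many blocks approximate the models within $n^{-1/4}$. This covers Hölder graphons on $[0,1]^d$ for every fixed dimension and smoothness, with a constant depending on the class.

We take $C_1$ large enough that the remainder in (1) is also at most $e_n$. Duality now provides the robust test. The true graphon $U^*$ below is arbitrary, and $e_n$ depends only on the two candidates.

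**Theorem 2.** *Let $r_0,r_1\ge0$, and suppose that the margin $\Delta=\delta_\square(U,W)-r_0-r_1$ is at least $8e_n$. Given one graph $G\sim p_{U^*}$, there is a test of $\delta_\square(U^*,U)\le r_0$ against $\delta_\square(U^*,W)\le r_1$ whose two error probabilities are at most $\exp(-n\Delta^2/32)$.*

*Proof.* By Kantorovich–Rubinstein duality, there is a function $\psi$, 1-Lipschitz for $d_\square$, with $\mathbb E_W\psi-\mathbb E_U\psi=\mathcal W_n(U,W)$. By (1) and Theorem 1, the difference $\mathbb E_{U^*}\psi-\mathbb E_U\psi$ is at most $r_0+e_n$ under the first hypothesis. It is at least $r_0+\Delta-2e_n$ under the second.

Group each latent point with the randomness of its edges to earlier nodes. These $n$ groups are independent, and changing one of them moves $G$ by at most $2/n$. McDiarmid's inequality gives, for either sign,
$$\mathbb P\big(\pm(\psi(G)-\mathbb E_{U^*}\psi)\ge u\big)\le e^{-nu^2/2}.\tag{2}$$
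The test compares $\psi(G)-\mathbb E_U\psi$ with $r_0+\Delta/2$, and (2) applies with $u=\Delta/4$. $\square$

### 3.2 A matching lower bound

We now show that the exponent $1/4$ cannot be improved.

**Theorem 3.** *For all large $n$, there are models $U,W$ with $n$ blocks and radii $r_0,r_1\ge0$ such that*
$$\delta_\square(U,W)-r_0-r_1\ge\frac{n^{-1/4}}{\log^7n},$$
*and the worst-case errors of every test between the two balls sum to at least $1-o(1)$. This holds even if $U^*$ is known to have $n$ blocks.*

The construction consists of about $\sqrt n$ chains of levels. In each chain, a coupling shifts mass one level up or down according to a sign. A Hadamard block rewards couplings that commit to one sign per chain. Conservation of mass prevents this commitment between $U$ and $W$, but an undetectable imbalance at the ends of the chains permits it.

*Proof.* **Step 1: two colored kernels.** Let $k$ be the least positive integer with $4^k\ge nk^{10}$. Put
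$$N=2^k,\quad\lambda=N^{-1/2},\quad\beta=1600,\quad L=\Big\lfloor\frac1{32k\beta\lambda}\Big\rfloor,\quad K=k+11.$$
For $|\vartheta|\le k^4$, let $\rho_\vartheta$ be the following law on $\{0,\dots,L+1\}$. Each of $1,\dots,L$ has mass $w=7/(8L)$. The *ends* $0$ and $L+1$ have masses $\frac1{16}+\vartheta w$ and $\frac1{16}-\vartheta w$, which are positive for large $n$.

Both $X$ and $Y$ consist of $K$ parts, called colors, each of mass $1/K$. The first is the *row* color. Its points are written $x=(h,b,l)$ in $X$ and $y=(h',b',l')$ in $Y$. The pairs $(h,b)$ and $(h',b')$ are uniform on $\{0,1\}^k\times\{\pm1\}$. Given these pairs, $l\sim\rho_{\theta_h}$ and $l'\sim\rho_0$, where $\theta\in[-k^4,k^4]^N$ is a parameter.

We define symmetric kernels $B$ on $X$ and $B'$ on $Y$. They vanish except in the following cases.

- One *Hadamard* color consists of a uniform sign $a$ in $X$, and of a uniform pair $(u,a')\in\{0,1\}^k\times\{\pm1\}$ in $Y$. Its values against rows are $B=\beta\lambda ba$ and $B'=(-1)^{h'\cdot u}b'a'$.
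- There are $k$ *address* colors, each a single point. The $i$-th has values $B=h_i$ and $B'=h'_i$ against rows.
- There are eight *level* colors, each a single point, indexed by $(\sigma,e,e')\in\{\pm1\}^3$. Their values against rows are
$$B=\frac{-\sigma l-\sigma ee'-\mathbf 1[l\text{ is an end}]-2\cdot\mathbf 1[b\ne e]}{L},\qquad B'=\frac{-\sigma l'+2\cdot\mathbf 1[b'\ne e']}{L}.$$
- One *offset* color is a single point. Against itself, $B=\omega:=114/L$ and $B'=0$.

For large $n$, both kernels are bounded by 2 in absolute value.

Let $\pi$ be a coupling that preserves colors, and normalize it to a probability within each color. Let $v$ be the supremum of $\sum\iint fg\,(B-B')$. Here $f\in[0,1]$ is defined on pairs of rows, $g\in[0,1]$ is defined on pairs of the other colors, and the sum runs over the Hadamard, address and level colors. Define $v^-$ in the same way from $B'-B$. The two orientations of these blocks and the offset block can be optimized independently, so
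$$\|B-B'\|_\pi=K^{-2}\max(\omega+2v,\;2v^-).\tag{3}$$

**Step 2: if $\theta=0$, every such coupling has $v\ge(\beta-0.5)\lambda/4$.** We may assume that each address or level color has $\mathbb E(B-B')_+\le\beta\lambda/4$, since otherwise this color alone proves the claim. As $h_i$ and $h_i'$ have the same mean, the address colors give $\mathbb P(h\ne h')\le k\beta\lambda/2$. Taking $(e,e')=(b,b')$ and the appropriate $\sigma$ for each pair of rows, the level colors give
$$\mathbb E|l'-l-bb'|\le\tfrac18+2L\beta\lambda.$$
For $j\in\{0,1\}^k$, let $m_j=\mathbb E[bb'\mid h'=j]$, and let $s_j$ be its sign. The pairs $(h,l)$ and $(h',l')$ have the same law, so $\mathbb E[s_{h'}l']=\mathbb E[s_hl]$. Therefore
$$\frac1N\sum_j|m_j|=\mathbb E[s_{h'}bb']\le\mathbb E|l'-l-bb'|+2(L+1)\mathbb P(h\ne h')\le\tfrac18+4kL\beta\lambda\le\tfrac14.$$
In particular $\frac1N\sum_jm_j^2\le\frac14$. Put $m'_u=\mathbb E[aa'\mid u]$. Take $f=\mathbf 1[b=1]$, and take $g=\mathbf 1[a=1]$ on the Hadamard color and $g=0$ elsewhere. This gives
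$$v\ge\frac14\Big(\beta\lambda-\frac1{N^2}\sum_{j,u}(-1)^{j\cdot u}m_jm'_u\Big)\ge\frac{(\beta-0.5)\lambda}4,$$
because the Hadamard matrix has norm $\sqrt N$.

**Step 3: for most sign vectors $\theta=s$, a better coupling exists.** For $s\in\{\pm1\}^N$, put $\hat s_u=\sum_h(-1)^{h\cdot u}s_h$. Call $s$ *good* if $N^{-3/2}\sum_u|\hat s_u|\ge0.7$. For uniform $s$, the mean of this statistic tends to $\sqrt{2/\pi}>0.7$. The statistic is convex and $N^{-1/2}$-Lipschitz for the usual Euclidean norm. Its variance is therefore $O(1/N)$ by the convex Poincaré inequality [6, Theorem 3.17]. Thus $s$ is good with probability $1-o(1)$.

Let $\theta=s$ be good. Couple the rows by $h'=h$ and $b'=s_hb$. Move all interior levels by $s_h$, together with mass $w$ from the heavier end, and leave the remaining mass at the ends in place. This sends $\rho_{s_h}$ to $\rho_0$. On the Hadamard color, take $u$ independent of $a$ and $a'=t_ua$, where $t_u\in\{\pm1\}$ is the sign of $\hat s_u$.

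Now $B-B'=0$ on the address colors, and $-7/L\le B-B'\le0$ on the level colors. For any $f,g$, the Hadamard color contributes
$$\tfrac14\big(\beta\lambda\,\bar\xi\bar\chi-Q(\xi,\chi)\big),\qquad Q(\xi,\chi)=\frac1{N^2}\sum_{h,u}(-1)^{h\cdot u}s_ht_u\xi_h\chi_u.$$
Here $\xi_h=2\mathbb E[fb\mid h]$ and $\chi_u=2\mathbb E[ga\mid u]$ lie in $[-1,1]$, and bars denote averages. In normalized Euclidean norms, $|Q(\xi,\chi)|\le\lambda\|\xi\|\|\chi\|$. Moreover $Q(\mathbf 1,\mathbf 1)\ge0.7\lambda$.

If $\bar\xi\bar\chi\le1-2/\beta$, the contribution is at most $(\beta-1)\lambda/4$. Otherwise, after changing both signs if needed, $\bar\xi$ and $\bar\chi$ exceed $1-2/\beta$. Then $\|\mathbf 1-\xi\|^2\le2(1-\bar\xi)\le4/\beta$, and likewise for $\chi$. It follows that $Q(\xi,\chi)\ge(0.7-4/\sqrt\beta)\lambda=0.6\lambda$.

In both cases $v\le(\beta-0.6)\lambda/4$. Also $v^-\le56/L+(\beta+1)\lambda/4\le\omega/2$. Put
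$$d=K^{-2}\big(\omega+(\beta-0.5)\lambda/2\big)\le Ck\lambda/K^2.$$
By (3), every color-preserving coupling costs at least $d$ when $\theta=0$. When $\theta=s$ is good, one of them costs at most $d-\lambda/(20K^2)$.

**Step 4: removing the colors.** Number the colors $1,\dots,K$, and let $0<\alpha\le1/(32K)$. On the pair of colors $(i,j)$, define
$$U_\theta=\frac14+\frac{i+j}{4K}+\alpha B,\qquad W=\frac14+\frac{i+j}{4K}+\alpha B'.$$
These are graphons with $O(NL)$ blocks, which is at most $n$ for large $n$. The parameter $\theta$ affects only the latent measure.

Let $\pi$ be any coupling, and let $\eta$ be the mass of its pairs with different colors. On these pairs, the degrees $\int U_\theta(x,\cdot)$ and $\int W(y,\cdot)$ differ by at least $1/(4K)-4\alpha\ge1/(8K)$. Taking $g=1$ in Definition 1 gives $\eta\le16K\|U_\theta-W\|_\pi$.

The restriction of $\pi$ to equal colors extends to a color-preserving coupling $\pi'$. Restricting $f$ and $g$ to equal colors gives
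$$\alpha\|B-B'\|_{\pi'}\le\|U_\theta-W\|_\pi+8\alpha\eta\le(1+128\alpha K)\|U_\theta-W\|_\pi.$$
Choose $\alpha=c/k^2$, with $c$ small enough that $128\alpha Kd\le\lambda/(100K^2)$. Put $\varepsilon=\alpha\lambda/(100K^2)$. For good $s$, we obtain
$$\delta_\square(U_0,W)\ge\alpha d-\varepsilon,\qquad\delta_\square(U_s,W)\le\alpha d-5\varepsilon.\tag{4}$$
A maximal coupling within each color also gives
$$\delta_\square(U_\theta,U_{\theta'})\le\frac{8\alpha}{KL}\cdot\frac1N\sum_h|\theta_h-\theta'_h|\le Ck^2\varepsilon\cdot\frac1N\sum_h|\theta_h-\theta'_h|.\tag{5}$$

**Step 5: two indistinguishable priors.** We use moment matching, as in [13]. Let $z_i=ik^3$ for $0\le i\le k$. Lagrange interpolation gives $p(1)=\sum_ic_ip(z_i^2)$ for every polynomial $p$ of degree at most $k$. Here $c_0>0$ and, for $i\ge1$,
$$|c_i|\le\frac1{z_i^2}\prod_{1\le j\le k,\ j\ne i}\frac{j^2}{|i^2-j^2|}=\frac{2\,(k!)^2}{z_i^2\,(k-i)!\,(k+i)!}\le\frac2{z_i^2}.$$
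The measures $\sum_i(c_i)_+\delta_{z_i}$ and $\delta_1+\sum_i(c_i)_-\delta_{z_i}$ have the same mass, which is at least 1. Normalize them and multiply by a uniform sign. This gives laws $\Gamma_0,\Gamma_1$ on $[-k^4,k^4]$ whose moments agree up to order $2k$. Both $\mathbb E_{\Gamma_0}|\vartheta|$ and $\mathbb E_{\Gamma_1}|\vartheta-\operatorname{sign}\vartheta|$ are at most $\sum_i|c_i|z_i=O(k^{-3}\log k)$.

Set $U=U_0$, $r_0=\varepsilon$ and $r_1=\alpha d-4\varepsilon$. Draw the coordinates of $\theta$ independently, all from $\Gamma_0$ or all from $\Gamma_1$. In the second case, $\operatorname{sign}\theta$ is uniform. By (4), (5) and Markov's inequality, $U_\theta$ lies in the corresponding ball with probability $1-o(1)$. The margin is at least $2\varepsilon\ge cn^{-1/4}k^{-6.5}$. Since $k=O(\log n)$, this exceeds the stated value for large $n$.

It remains to compare the two laws of the latent sample, which determine the laws of the graph. Reveal everything about the sample except which of the two ends each end point occupies. The revealed data have a law independent of $\theta$. Chain $h$ contains $n_h\sim\mathrm{Bin}(n,1/(8KN))$ end points. Given $\theta_h$, their positions are independent signs of mean $14\theta_h/L$.

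Put $\kappa=14k^4/L$. Expand the two mixture densities of these signs in the Walsh basis. The coefficients of order at most $2k$ agree, and those of order $j$ differ by at most $2\kappa^j$. By Parseval's identity, the total variation distance for chain $h$ is at most $\big(\sum_{j>2k}\binom{n_h}j\kappa^{2j}\big)^{1/2}$.

We have $\mathbb E\binom{n_h}j\le(\mathbb En_h)^j/j!$ and $\kappa^2\,\mathbb En_h\le Cnk^9/N^2\le1$ for large $n$. Summing over the chains, the total variation distance between the two mixtures is at most $2^k/\sqrt{(2k)!}=o(1)$. This proves the theorem. $\square$

The exponent in the block case of Theorem 1 is therefore optimal too. A better one, inserted into the proof of Theorem 2, would contradict Theorem 3.

### 3.3 A faster bound for exact models

When the truth is one of the two models, we can couple the graphs to be equal rather than merely close. We exploit this by revealing information one spectral scale at a time. The tool is a transport cost measured in the worst direction, in the spirit of [16].

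**Lemma 3.** *Let $\mathcal H$ be a bounded family of functions on a finite set. For a signed measure $\sigma$ of total mass zero, put*
$$\mathcal N_{\mathcal H}(\sigma)=\inf_\pi\sup_{h\in\mathcal H}\int|h(z)-h(z')|\,d\pi(z,z'),$$
*where $\pi\ge0$ ranges over the measures whose first marginal minus second marginal is $\sigma$. Then $\mathcal N_{\mathcal H}$ is a seminorm, and the infimum is attained with marginals $\sigma_+$ and $\sigma_-$. If $\mathcal H\subseteq\mathcal H_0+\mathcal H_1$, then*
$$\mathcal N_{\mathcal H}(\sigma)\le\mathcal N_{\mathcal H_0}(\sigma)+\sup_{h\in\mathcal H_1}\int|h|\,d|\sigma|.$$

*Proof.* Adding, scaling and reversing flows gives the seminorm properties. Every flow decomposes into cycles and paths from $\sigma_+$ to $\sigma_-$. Deleting the cycles and replacing each path by one edge increases none of the integrals. The resulting flows form a compact set, so the infimum is attained. For the last claim, use such an optimal flow for $\mathcal H_0$, and bound $|h(z)-h(z')|$ by $|h(z)|+|h(z')|$ for $h\in\mathcal H_1$. $\square$

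The smallest sum of errors of a test between $p_U$ and $p_W$ is $1-\mathrm{TV}(p_U,p_W)$. The next theorem controls this quantity.

**Theorem 4.** *Let $\Lambda=\log(qn)$ if $U$ and $W$ have $q$ blocks. Alternatively, let $\Lambda=\log n$ if their integral operators are positive semidefinite. In either case, $1-\mathrm{TV}(p_U,p_W)\ge e^{-t}$ implies*
$$\delta_\square(U,W)\le C\log^3n\,\sqrt{\frac{\Lambda+t}{n}}.$$

*Proof.* Write $r=\log^3n\sqrt{(\Lambda+t)/n}$. We may assume that $X$ and $Y$ are finite. Indeed, averaging over finite partitions preserves positive semidefiniteness and approximates a graphon in $L^1$, and both $\delta_\square$ and $p_U$ are continuous in $L^1$. We may also assume that $\gamma<1$ in Lemma 1.

Couple $G$ and $G'$ maximally, and attach their latent points. Let $\Omega$ be the event that $G=G'$ and that the conclusion of Lemma 1 holds for both. Then $\mathbb P(\Omega)\ge e^{-t}/3$. From now on we condition on $\Omega$.

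**Step 1: matching the spectra.** Let $S=V^*V'$, so that $\|S\|\le1$. Write $\approx$ for equality up to $C\gamma$ in operator norm. Lemma 1 gives $V^*VT\approx T\approx TV^*V$, and the same for $V',T'$. Since the graphs are equal, $VTV^*\approx V'T'V'^*$. Multiplying this relation by $V$, $V'$ or their adjoints gives
$$TS\approx ST',\qquad\Phi S\approx\Phi',\qquad ST'S^*\approx T.\tag{6}$$

Let $\tau_j=2^{-j}$, and let $J\le C\log n$ be the least integer with $\tau_J\le\gamma$. For $1\le j\le J$, let $Q_j$ be the spectral projection of $|T'|$ onto $(\tau_j,2\tau_j]$. Let $P_j$ be that of $|T|$ onto $(\tau_j/2,\infty)$. Put $L_j=P_jSQ_j$ and $R=(I-P_j)SQ_j$.

By (6), $TR\approx RT'$. Also $\|TR\|\le\tau_j\|R\|/2$ and $\|RT'\|\ge\tau_j\|R\|$. Hence $\|TR\|\le C\gamma$, and so $\|\Phi R\|\le C\gamma$. With (6), this gives $\Phi L_j\approx\Phi'Q_j$.

**Step 2: describing each scale with few bits.** Put $w_i=(P_j\phi(x_i),Q_j\phi'(y_i))$ and $M_j=\frac1n\sum_iw_i\otimes w_i$. This operator has trace at most 2. It acts on a fixed space of dimension $d_j\le5\tau_j^{-2}\le n$. We claim that there is a function $Z_j$ of the outcome, with at most $\exp(C\Lambda\tau_j^{-2})$ values, such that any two outcomes with the same value satisfy
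$$M_j^{(1)}\preceq9M_j^{(2)}+I/n.\tag{7}$$

For block models we use spectral sparsification [3]. It states that for a sum $M$ of rank-one positive operators in dimension $d$, some nonnegative combination of at most $4d$ of its terms lies between $M$ and $9M$. Write this combination for $M_j$ using unit vectors, so that its coefficients are at most 18. Round them up to multiples of $1/(4n^2)$, and let $Z_j$ be the resulting operator. Then $M_j\preceq Z_j\preceq9M_j+I/n$. Each unit vector is determined by a point of $X\times Y$, so $Z_j$ has at most $(Cq^2n^2)^{4d_j}$ values.

In the positive semidefinite case, $T$ and $T'$ have trace at most 1, so $d_j\le3/\tau_j$. Let $Z_j$ record the entries of $M_j$ in a fixed orthonormal basis, rounded down to multiples of $n^{-2}$. It has at most $(Cn^2)^{d_j^2}$ values and satisfies (7). This proves the claim.

For each value of $Z_j$, fix one outcome with that value and call its map $\tilde L_j$. Thus $\tilde L_j$ is determined by $Z_j$. Evaluating (7) at the vectors $(\tilde L_jb,-Q_jb)$ shows that, for every outcome,
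$$\|\Phi\tilde L_j-\Phi'Q_j\|\le C\gamma.\tag{8}$$

**Step 3: correcting the marginals scale by scale.** For $b$ in the unit ball of $L^2(\nu)$, define $h_{j,b}$ on the disjoint union of $X$ and $Y$. It equals $T\tilde L_jb$ on $X$ and $T'Q_jb$ on $Y$. Let $\mathcal N_j$ be the seminorm of the family $\{\sum_{i\le j}h_{i,b}\}_b$, with $\mathcal N_0=0$.

Let $\hat\pi$ be the empirical measure of the latent pairs. Let $\mu_j,\nu_j$ be the marginals of $\mathbb E[\hat\pi\mid Z_1,\dots,Z_j]$. Using this conditional mean as a flow, (8) gives $\mathcal N_i(\mu_j-\nu_j)\le CJ\gamma$ for $i\le j$. Apply Lemma 3 to $\sigma_j=(\mu-\nu)-(\mu_j-\nu_j)$, with the triangle inequality before and after. We obtain
$$\mathcal N_j(\mu-\nu)\le\mathcal N_{j-1}(\mu-\nu)+CJ\gamma+\sup_b\int|h_{j,b}|\,d|\sigma_j|.\tag{9}$$

By (8) and Lemma 1, the operators $T'Q_j$, $\Phi'Q_j$, $\Phi\tilde L_j$ and $T\tilde L_j$ all have norm at most $C\tau_j$. Hence $h_{j,b}$ has $L^2$ norm at most $C\tau_j$ under each of $\mu,\nu,\mu_j,\nu_j$. The Cauchy–Schwarz inequality and the bound $\sum(\sqrt{\mu_j}-\sqrt\mu)^2\le\mathrm{KL}(\mu_j\|\mu)$ show that the last term of (9) is at most
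$$C\tau_j\Big(\sqrt{\mathrm{KL}(\mu_j\|\mu)}+\sqrt{\mathrm{KL}(\nu_j\|\nu)}\Big).$$
The tuple $(Z_1,\dots,Z_j)$ has at most $\exp(C\Lambda\tau_j^{-2})$ values. By Lemma 2, the expectation of the last display is at most $C\sqrt{(\Lambda+t)/n}$. Summing (9) gives
$$\mathbb E\,\mathcal N_J(\mu-\nu)\le CJ^2\gamma+CJ\sqrt{(\Lambda+t)/n}\le Cr.$$

**Step 4: returning to the cut distance.** Fix an outcome with $\mathcal N_J(\mu-\nu)\le Cr$. By Lemma 3, this value is attained by a coupling $\pi$ of $\mu$ and $\nu$. We have $\|T'-T'\sum_jQ_j\|\le\gamma$. Multiplying (8) by $V^*$ and summing then gives $\|T\sum_j\tilde L_j-ST'\|\le CJ\gamma$. Therefore
$$\int|(ST'b)(x)-(T'b)(y)|\,d\pi\le Cr\qquad\text{whenever }\|b\|\le1.\tag{10}$$

We now bound a difference of feature means by the cost of a coupling, as in [21] and [19, Lemma 1]. Given $g:X\times Y\to[0,1]$, put $a_g=\mathbb E_\pi[g\mid x]$ and $b_g=\mathbb E_\pi[g\mid y]$. Integrate the difference in (10) against $g$ and take the supremum over $b$. This gives $\|T'S^*a_g-T'b_g\|\le Cr$. Applying $S$ and using (6) gives $\|Ta_g-ST'b_g\|\le Cr$. With (10) for $b_g$, we obtain
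$$\int|(Ta_g)(x)-(T'b_g)(y)|\,d\pi\le Cr.$$
The difference inside this integral equals $\int(U(x,x')-W(y,y'))\,g(x',y')\,d\pi(x',y')$. Hence $\|U-W\|_\pi\le Cr$. $\square$

The exponent $1/2$ is optimal in both classes. Take the kernel $xx'$ on $\{0,1\}$, with mass $1/2$ at the point 1 in one model and $1/2+c/\sqrt n$ in the other. The edge densities differ by at least $c/\sqrt n$, and so the cut distance is at least $c/\sqrt n$. By Pinsker's inequality, the latent samples are within total variation $O(c)$.

## 4 Selection among multiple models

We now consider $M\ge2$ candidates $U_1,\dots,U_M$ and one graph $G\sim p_{U^*}$. The quantities $e_n$ and $\Lambda$ refer to the class that contains the candidates.

**Theorem 5.** *There is a selector $\hat U$ such that, for every graphon $U^*$ and every $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
$$\delta_\square(\hat U,U^*)\le3\min_i\delta_\square(U_i,U^*)+3e_n+\sqrt{\frac{8\log(2M^2/\zeta)}{n}}.$$
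*Suppose that $U^*$ is a candidate and that all candidates lie in one of the two classes of Theorem 4. Then, with probability at least $1-\zeta$, the maximum likelihood candidate is within cut distance $C\log^3n\sqrt{(\Lambda+\log(M/\zeta))/n}$ of $U^*$.*

*Proof.* We use the minimum distance principle [9]. Let $\psi_{jk}$ be the dual function of Theorem 2 for the pair $(U_j,U_k)$. Select the candidate $U_i$ that minimizes the score $\max_{j,k}|\psi_{jk}(G)-\mathbb E_{U_i}\psi_{jk}|$.

Let $U_o$ be a closest candidate, at distance $D$ from $U^*$. By (2), with probability at least $1-\zeta$, every $\psi_{jk}(G)$ is within $u=\sqrt{2\log(2M^2/\zeta)/n}$ of its mean. By (1), the score of $U_o$ is then at most $D+e_n+u$, and so is that of $\hat U$. Hence $\mathcal W_n(\hat U,U_o)\le2(D+e_n+u)$. Theorem 1 and the triangle inequality give the first claim.

For the second claim, the probability that $p_{U_i}(G)\ge p_{U^*}(G)$ is at most $1-\mathrm{TV}(p_{U_i},p_{U^*})$. Apply Theorem 4 with $t=\log(M/\zeta)$ and take a union bound. $\square$

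Taking a net as the list of candidates gives an estimator for any class of graphons. Its error is governed by the cut metric entropy of the class, up to an additive term $O(n^{-1/6})$.

## 5 Comparison to other existing bounds

The closest earlier results are those of [5] and [12]. The minimax estimation error in cut distance is of order $1/\sqrt{\log n}$ over all graphons. It is of order $\sqrt{q/(n\log q)}$ over models with $2\le q\le n$ blocks [12]. Tests built on estimation inherit these rates, and the second rate requires the truth itself to have $q$ blocks. Theorems 2 and 4 depend on $q$ only through $\log q$, and Theorem 2 makes no assumption on the truth.

The inverse counting lemma [5] treats the case where subgraph densities nearly agree. It assumes that the homomorphism densities of all simple graphs on $n$ nodes differ by at most $3^{-n^2}$, and it concludes that the cut distance is at most $22/\sqrt{\log_2n}$. It underlies, for example, the guarantee for graphon learning by moment matching in [18].

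By inclusion–exclusion, this assumption gives $\mathrm{TV}(p_U,p_W)\le3^{\binom n2-n^2}$. Theorem 4 then improves the conclusion to $C\log^3n\sqrt{\Lambda/n}$, both for graphs with $q$ nodes and for positive semidefinite graphons. Since $\mathcal W_n\le\mathrm{TV}$, Theorem 1 gives $Cn^{-1/6}$ with no restriction.

Two-sample tests for unaligned graphs have been studied in [8, 20]. There, both models are unknown, and the guarantees use other notions of separation, such as the $L^2$ distance under regularity assumptions [20]. Here the centers are known, but the balls around them contain arbitrary graphons.

Finally, for independent observations and total variation balls, robust and exact testing have the same worst-case rate $n^{-1/2}$ [9]. Theorems 2, 3 and 4 show that this fails for networks in cut distance.

## 6 Conclusion

We related the cut distance between two network models to the Wasserstein distance between the graphs they generate. For models with polynomially many blocks, the worst-case separation is $n^{-1/4}$ for robust testing and $n^{-1/2}$ for exact testing, up to logarithmic factors. The same tools give selection guarantees for an arbitrary true graphon.

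Several questions remain. For unrestricted graphons, our bounds place the exponent of robust testing between $1/6$ and $1/4$ without determining it. We have not optimized the logarithms, and we do not claim that the factor 3 in Theorem 5 is optimal. Our procedures are not computationally efficient, and it would be useful to know when the dual function can be replaced by a tractable statistic.

## Supplementary material

We first state the concentration inequality that we need, and then prove Lemma 1.

### A Matrix Bernstein inequality

**Theorem 6** ([22, Theorem 7.7.1], applied to both signs). *Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le L$ and $\sum_i\mathbb EX_i^2\preceq D$. Put $v=\|D\|$. For $u\ge\sqrt v+L/3$,*
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge u\Big)\le\frac{8\operatorname{tr}D}{v}\exp\Big(-\frac{u^2}{2v+2Lu/3}\Big).$$

### B Proof of Lemma 1

Let $\eta=C_2\sqrt{(t+\log n)/n}$, with $C_2$ a large constant. The constant $C_0$ is chosen afterwards. If $\eta>1$, then $V=0$ works, so assume $\eta\le1$. Put $\Sigma=\Phi^*\Phi=\frac1n\sum_i\phi(x_i)\otimes\phi(x_i)$.

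**Step 1: the sample covariance.** For $s\in[\eta,1]$, let $\xi_i=(T^2+s^2)^{-1/2}\phi(x_i)$. Then $\|\xi_i\|^2\le s^{-2}$ and $\mathbb E\,\xi_i\otimes\xi_i\preceq I$. Apply Theorem 6 to
$$X_i=\frac1n\big(\xi_i\otimes\xi_i-\mathbb E\,\xi_i\otimes\xi_i\big),\qquad L=\frac1{ns^2},\qquad u=\frac\eta{4s}.$$
For $D$, take $L\,\mathbb E\,\xi_1\otimes\xi_1$ with its largest eigenvalue raised to $L$. Then $v=L$ and $\operatorname{tr}D/v\le1+s^{-2}\le2n$. The failure probability is at most $16n\,e^{-n\eta^2/40}$.

Take a union bound over $s=\eta,2\eta,4\eta,\dots$, and compare each other $s$ with the preceding value in this list. With probability at least $1-e^{-t}/(2n)$,
$$-\frac\eta{2s}(T^2+s^2)\preceq\Sigma-T^2\preceq\frac\eta{2s}(T^2+s^2)\qquad\text{for all }s\in[\eta,1].\tag{11}$$

**Step 2: the map $V$.** Assume (11). We use the identity
$$\Sigma^{1/2}-|T|=\frac2\pi\int_0^\infty s^2\big[(T^2+s^2)^{-1}-(\Sigma+s^2)^{-1}\big]\,ds.$$
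For $s\le\eta$, the integrand has norm at most 1. For $\eta\le s\le1$, it has norm at most $\eta/s$ by (11). For $s\ge1$, it has norm at most $\|\Sigma-T^2\|/s^2\le\eta/s^2$. Thus $\|\Sigma^{1/2}-|T|\|\le C\eta\log n$.

Write the polar decomposition $\Phi=V_0\Sigma^{1/2}$, so that $V_0^*\Phi=\Sigma^{1/2}$. Set $V=V_0\operatorname{sign}(T)$, with $\operatorname{sign}(0)=1$. Then both $\|\Phi-VT\|$ and $\|V^*\Phi-T\|$ are at most $C\eta\log n$.

**Step 3: the truncated kernel.** Let $P$ be the spectral projection of $|T|$ onto $(\eta,\infty)$. Put $\tilde A=\Phi T^{-1}P\Phi^*$, where the inverse is taken on the range of $P$. By (11), $\Sigma\preceq2T^2+\eta^2$, so $\|\Phi T^{-1}P\|\le\sqrt3$. Replacing first $\Phi$ by $VT$ and then $\Phi^*$ by $TV^*$ gives
$$\|\tilde A-VTV^*\|\le C\eta\log n.$$

It remains to bound $A-\tilde A$. The entries of $\tilde A$ are $\tilde U(x_i,x_j)/n$, where
$$\tilde U(x,x')=\langle\phi(x),T^{-1}P\phi(x')\rangle=(P\phi(x))(x').$$
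Its diagonal entries are at most $1/(\eta n)\le\eta$ in absolute value.

**Step 4: the remaining entries.** In this step, vectors in $\mathbb R^n$ carry the usual Euclidean norm, which does not change operator norms on $\mathbb R^n$. Let $R$ be the strictly upper triangular part of $A-\tilde A$, with columns $k_j$. Let $\mathcal F_j$ be generated by the first $j$ latent points and the edges among them. Let $E_j\in\mathcal F_{j-1}$ be the event
$$\frac1n\sum_{i<j}\phi(x_i)\otimes\phi(x_i)\preceq2T^2+\eta^2.$$
All these events hold under (11). On $E_j$, we have $\sum_{i<j}\tilde U(x_i,x_j)^2\le3n$, so $|k_j|^2\le8/n$. For a unit vector $z$, we also have on $E_j$
$$\mathbb E\big[(k_j\cdot z)^2\mid\mathcal F_{j-1}\big]\le\frac1{n^2}\Big(\frac14+\Big\|\sum_{i<j}z_i(I-P)\phi(x_i)\Big\|^2\Big)\le\frac{1/4+3n\eta^2}{n^2}\le\frac{4\eta^2}n.$$

Put $Y_j=\frac n8\mathbf 1_{E_j}k_jk_j^\top$. Then $0\preceq Y_j\preceq I$, so $e^{Y_j}\preceq I+2Y_j$ and $\mathbb E[e^{Y_j}\mid\mathcal F_{j-1}]\preceq e^{\eta^2}I$. Iterating the Golden–Thompson inequality, as in [1], gives
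$$\mathbb E\operatorname{tr}\exp\Big(\sum_jY_j\Big)\le ne^{n\eta^2}.$$
Hence $\|\sum_jY_j\|\le2n\eta^2$, except with probability at most $ne^{-n\eta^2}\le e^{-t}/(2n)$.

When this bound and (11) both hold, $\|RR^\top\|\le16\eta^2$, and so $\|A-\tilde A\|\le9\eta$. Together with Steps 2 and 3, this proves the lemma for $C_0$ large enough. $\square$
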